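# Saturated Recurrent Networks Can Check Copies but Not Reversals

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network is often analyzed as an automaton by sending its weights to infinity. The resulting GRU is said to be finite-state, and the resulting LSTM to have logarithmic memory. Both claims assume that no gate ever has pre-activation zero. We ask what the limit computes without that assumption. Both architectures then have exponential state complexity and accept the copy language, and GRUs accept every real-time counter language. Lower bounds therefore cannot be proved by counting configurations. We prove instead that the extra memory is almost write-only: $T$ steps of computation extract $o(T)$ bits from it. From this we derive our main theorem, that no saturated GRU or LSTM, of any depth and with any real weights, accepts marked palindromes or the two-bracket Dyck language. Finally, we separate LSTMs from GRUs by a language based on multiplication.

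## 1 Introduction

Much of our formal understanding of recurrent networks comes from replacing them with discrete machines. Weiss et al. (2018) argued in this way that long short-term memory networks (LSTMs) can count, while gated recurrent units (GRUs) cannot. Merrill (2019) made the replacement precise: multiply all weights by $N$ and take the pointwise limit as $N\to\infty$. He concluded that these *asymptotic*, or *saturated*, GRUs accept only regular languages. He also concluded that saturated LSTMs have polynomially many configurations, too few to copy or reverse a string. The hierarchy of Merrill et al. (2020) builds on these bounds, as does the standard argument that saturated LSTMs cannot match two kinds of brackets (Merrill, 2021).

The bounds assume that every gate tends to $0$ or $1$. A gate with pre-activation zero, however, stays at $\frac12$. We call this a *tie*. The weights that produce ties have measure zero, and the earlier bounds hold for all other weights. But the definition allows ties, and the simplest integer weights produce them. Ties are also known to matter for attention: breaking them confines hard-attention transformers to $\mathrm{AC}^0$ (Hao et al., 2022), while keeping them does not (Merrill et al., 2022).

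This paper asks what ties do to recurrent networks. We identify the machine that the limit produces (Section 2) and show that it violates both memory bounds (Section 3). This reopens the two main conclusions drawn from them: that saturated networks cannot handle nested dependencies, and that LSTMs can do something GRUs cannot. We prove both, with no restriction on the weights (Sections 4 and 5).

The first conclusion needs a new kind of argument. The languages $w\#w$ and $w\#w^{\mathrm R}$ require the same amount of memory, yet only the first is accepted. Nor is it enough that gates never expand the state. Korsky and Berwick (2019) keep a stack in a shrinking unit of an unsaturated GRU, using exact arithmetic, some infinite weights and a nonlinear output function.

The closest precedent for our method is in dynamical systems. Buzzi (2001) proved that piecewise isometries have zero topological entropy. Kruglikov and Rypdal (2005a,b) extended this to conformal non-expanding piecewise affine maps, and showed that it fails for general contractions. We prove a result of this type for the maps applied by saturated gates. These maps are not conformal, their pieces can have curved boundaries, and they may be chosen adaptively.

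## 2 Ties in the Asymptotic Analysis

We use the layers of Merrill (2019). Their state updates are

$$\text{GRU:}\quad h_t=z_t\odot h_{t-1}+(1-z_t)\odot u_t,$$

$$\text{LSTM:}\quad c_t=f_t\odot c_{t-1}+i_t\odot\tilde c_t,\qquad h_t=o_t\odot\phi(c_t).$$

Each gate is the sigmoid $\sigma$ of an affine function of the input and $h_{t-1}$. The candidates $u_t,\tilde c_t$ use $\tanh$ in place of $\sigma$, and $u_t$ sees $h_{t-1}$ through a reset gate. The function $\phi$ is $\tanh$ or the identity. Initial states are zero.

An *acceptor* is a stack of layers of one type, followed by a feedforward readout of the final state with sigmoid or $\tanh$ units. Our impossibility results hold at any depth. Our constructions use one recurrent layer.

**Definition 2.1** (Asymptotic acceptance; Merrill, 2019). An acceptor with weights $\theta$ accepts $L$ if its output with weights $N\theta$ converges pointwise to the indicator of $L$ as $N\to\infty$.

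We write $L(\mathrm{GRU})$ and $L(\mathrm{LSTM})$ for the resulting classes. Results about LSTMs hold for both choices of $\phi$, except in Section 5.

**Lemma 2.1** (Stepwise limit). *The limit is computed by the network with weights $\theta$ in which each activation $\sigma(a)$ is replaced by $(1+\operatorname{sgn}a)/2$ and each activation $\tanh(a)$ by $\operatorname{sgn}a$. Here $\operatorname{sgn}0=0$, and $\phi$ is unchanged.*

*Proof.* Fix the input. We show by induction over the computation that each value is within $2^{-\Omega(N)}$ of its claimed limit. Sums, products and $\phi$ preserve this property. Each pre-activation has the form $N(a+\varepsilon_N)$ with $|\varepsilon_N|\le 2^{-\Omega(N)}$. If $a\ne0$, the activation saturates exponentially fast. If $a=0$, the pre-activation is itself exponentially small. ∎

In particular, a readout can compute any Boolean function of the signs of finitely many affine functions of the state.

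Ties occur already in the example that Merrill (2019) uses to introduce state complexity, the number of limiting states reached on inputs of length $n$. There $h_t=\sigma(Nx_t)h_{t-1}+\sigma(Nx_t)$, and the state is described as the sum of the input bits. In fact the bit $0$ sends $h$ to $(h+1)/2$. The blocks $100$ and $010$ send $h$ to $h/4+1$ and $h/4+5/4$, so there are at least $2^{\lfloor n/3\rfloor}$ states.

The following automaton accounts for this behavior.

**Definition 2.2** (Halving machine). A *move* on $k$ real registers is a map
$$c\mapsto f\odot c+g,\qquad f\in\{0,\tfrac12,1\}^k,\quad g\in\{0,\pm\tfrac12,\pm1\}^k .$$
It *halves* register $i$ if $f_i=\frac12$ and *resets* it if $f_i=0$. A *test* is an affine function of $c$, or an exponential sum
$$\sum_{Z\subseteq\{1,\dots,k\}}\alpha_Z\exp\Big(2\sum_{i\in Z}c_i\Big),$$
with arbitrary real coefficients.

A *halving machine* has a finite control, $k$ registers that start at zero, and finitely many tests. Its *reading* is the vector of signs of the tests. It makes a fixed number $\ell$ of moves per symbol. Each move and the next control state are determined by the control state, the symbol and the reading. The final control state and reading determine acceptance.

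**Theorem 2.1** (Reduction). *Every language in $L(\mathrm{GRU})$ or $L(\mathrm{LSTM})$ is accepted by a halving machine. For GRUs, affine tests suffice.*

*Proof.* The registers hold the GRU states or LSTM cells. By Lemma 2.1, updating one layer is a move determined by the signs of its pre-activations. The readout is determined by the signs of the pre-activations of its first layer.

For a GRU, all these pre-activations are affine in the registers once the symbol and the values of the reset gates are fixed. We include a test for each possibility. For an LSTM, we keep the output gates in the control. Each pre-activation is then one of finitely many functions $\beta_0+\sum_i\beta_i\phi(c_i)$. If $\phi=\tanh$, multiplying by $\prod_i(1+\exp 2c_i)$ gives an exponential sum of the same sign. ∎

A sequence of $T$ moves composes to a map $c\mapsto Dc+b$. Its *linear part* $D$ is diagonal, with entries in $\{0,1,2^{-1},\dots,2^{-T}\}$. The entries of its *offset* $b$ are multiples of $2^{-T}$ in $[-T,T]$. If register $i$ is halved $h$ times, then $b_i$ is also a multiple of $2^{-h-1}$.

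## 3 The Power of Ties

A tied gate performs $c\mapsto(c+u)/2$, which pushes the digit $u$ onto a binary expansion. Such encodings are classical in analog computation (Siegelmann and Sontag, 1992; Moore, 1998), as is counting by repeated contraction (Rodriguez et al., 1999). We show that both survive saturation.

### 3.1 Copying

**Theorem 3.1** (Copy language). *A GRU and an LSTM with four units each accept $\{w\#w: w\in\{\mathtt a,\mathtt b\}^*\}$. Both architectures have state complexity $2^{\Theta(n)}$.*

*Proof.* Let $[\cdot]$ indicate the current symbol. For the GRU, open all reset gates and use the following pre-activations.

| Unit | Gate $z$ | Candidate $u$ |
|---|---|---|
| $p$ | $1-2[\#]$ | $1$ |
| $q$ | $1-2[\#]$ | $h_p$ |
| $A$ | $[\#]+h_p$ | $[\mathtt a]-[\mathtt b]$ |
| $B$ | $-[\#]$ | $[\mathtt a]-[\mathtt b]$ |

For the LSTM, use the same candidates, with $f=z$, $i=1-z$ and open output gates.

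Unit $p$ changes from $0$ to $1$ at the first $\#$, and $q$ does so at the second. On input $w\#v$, the other two units end at $\nu(w)$ and $\nu(v)$, where
$$\nu(w)=\sum_{t=1}^{|w|}s_t\,2^{t-1-|w|}$$
and $s_t=\pm1$ encodes the $t$-th letter. For nonempty $w$, the integer $2^{|w|}\nu(w)$ is odd. So $\nu(w)$ determines the length of $w$, and then its letters. The readout checks that $h_p>0$, $h_q=0$ and $h_A=h_B$.

Since $\nu$ is injective, inputs of length $n$ reach at least $2^n$ states. No network reaches more than $|\Sigma|^n$. ∎

### 3.2 Counting

Let $\mathrm{RC}$ be the class of languages accepted by deterministic real-time counter machines (Fischer et al., 1968). As in Merrill et al. (2020), a step may test the counters for zero and then increment, decrement, keep or reset each one.

**Theorem 3.2** (GRU lower bound). $\mathrm{RC}\subsetneq L(\mathrm{GRU})$.

The proof is in Appendix A. It represents the value $i-j$ by two units $A=1-2^{-i}$ and $B=1-2^{-j}$. For example, push $1$ onto $A$ at each $\mathtt a$ and onto $B$ at each $\mathtt b$. The threshold $1-B>\frac32(1-A)$ then accepts the strings with more $\mathtt a$s than $\mathtt b$s. So even a two-unit GRU with a linear readout can accept a non-regular language.

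## 4 The Limits of Ties

### 4.1 Recalling

A halving machine can push digits but cannot pop them. It can compare a register with a guess, but writing a long guess takes many moves. We show that no method of reading a register achieves a linear rate.

**Definition 4.1** (Transcript). Fix $k$ and a finite set of tests. A *strategy* chooses each move as an arbitrary function of all readings so far. Its *transcript* of length $T$ from $c\in\mathbb R^k$ consists of the first $T$ readings when the registers start at $c$.

**Theorem 4.1** (Sublinear recall). *Over all starting points in $\mathbb R^k$, a strategy has at most $2^{o(T)}$ transcripts of length $T$. The bound depends only on $k$ and the tests.*

The proof is in Appendix B. The theorem applies in particular to a network that generates text, choosing each symbol by a saturated readout or by the largest linear logit.

**Corollary 4.1.1** (No generated copies). *Whatever the prompt, a fixed saturated GRU or LSTM generates one of only $2^{o(T)}$ continuations of length $T$. Hence at most $2^{o(n)}$ strings $w$ of length $n$ have the property that, prompted with $w$, it gives $w$ or $w^{\mathrm R}$ as its answer within $O(n)$ steps.*

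*Proof.* Comparisons between logits can be included among the tests. Given the control state after the prompt, generation follows a strategy, and the transcript determines the text. ∎

These networks can thus verify a copy that they cannot produce in linear time.

### 4.2 Reversing

Theorem 4.1 does not by itself rule out verifying a reversal, since it does not rule out verifying a copy. Our main theorem distinguishes the two.

**Theorem 4.2** (No reversal). *No halving machine accepts every string $w\#w^{\mathrm R}$, $w\in\{\mathtt a,\mathtt b\}^*$, while rejecting every string $w'\#w^{\mathrm R}$ with $|w'|=|w|$ and $w'\neq w$.*

The proof is in Appendix C. Its idea is as follows. By Theorem 4.1, there are many palindromes on which the registers are sums of separate contributions from blocks of the input. Later blocks contribute at larger scales. An error near the start of $w$ leaves a very small mark, which some late test must notice.

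Now vary the inner blocks of $w$, keeping the input a palindrome. The contributions of the first half grow toward the center, while those of the second half shrink toward it. They cannot cancel, and their variation hides the mark. For a copy, the two halves grow in the same direction and can cancel exactly.

**Corollary 4.2.1** (No nesting). *Neither $L(\mathrm{GRU})$ nor $L(\mathrm{LSTM})$ contains $\{w\#w^{\mathrm R}\}$ or the Dyck language with two kinds of brackets.*

*Proof.* The first claim follows from Theorems 2.1 and 4.2. For the second, a finite control can interpret letters before $\#$ as opening brackets and letters after it as closing brackets. ∎

## 5 Comparing the Architectures

By Theorem 3.2, no counter language separates LSTMs from GRUs. We find a separation in the function $\phi=\tanh$, which saturation leaves intact. Since $\tanh(\alpha+\xi)-\tanh\alpha\approx\xi\tanh'\alpha$, it lets an LSTM multiply.

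**Theorem 5.1** (LSTM separation). *With $\phi=\tanh$, we have $L(\mathrm{LSTM})\not\subseteq L(\mathrm{GRU})$.*

Appendix D proves this with a five-cell LSTM that decides whether a point lies on a line.

Simple recurrent networks (SRNs) are unaffected by ties, because their units take only the values $-1,0,1$. Writing $\mathrm{RL}$ for the regular languages, we obtain
$$\mathrm{RL}=L(\mathrm{SRN})\subsetneq\mathrm{RC}\subsetneq L(\mathrm{GRU})\not\supseteq L(\mathrm{LSTM}).$$
Both gated classes contain the copy language, which is not context-free. Both omit deterministic context-free languages.

## 6 Conclusion

Sending the weights of a gated network to infinity does not bound its precision: a tied gate stores the whole input. What saturation restricts is access to the stored information. This restriction suffices to exclude unbounded nesting with two kinds of brackets, while permitting unbounded cross-serial dependencies.

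We have not characterized either language class exactly, and we do not know whether $L(\mathrm{GRU})\subseteq L(\mathrm{LSTM})$ when $\phi=\tanh$. Our constructions use exact arithmetic, and we make no claim that training finds them.

## A GRU Construction

**Theorem A.1** (Theorem 3.2 restated). $\mathrm{RC}\subsetneq L(\mathrm{GRU})$.

*Proof.* Open all reset gates, and include a unit $\iota$ that is $0$ initially and $1$ afterwards. A unit $h$ with $z=0$ stores, as $\pm1$, any threshold function of the symbol and previous state that never ties. We read it as a bit through $(h+\iota)/2$ or $(h+2-\iota)/2$, which gives it either initial value.

Let $q_t,\gamma_t,\omega_t$ be the counter machine's state, counter vector and counter operations at step $t$. For $t\le0$, let $\gamma_t=0$ and let $\omega_t$ do nothing. After step $t$, the GRU holds three things:

1. the *control* $(q_t,\omega_t,\omega_{t-1})$;
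2. for each counter, units $A=1-2^{-i}$ and $B=1-2^{-j}$ such that $i-j$ is its value at time $t-1$;
3. for each counter and each $s\in\{-2,\dots,3\}$, a *comparator* bit stating whether its value at time $t-2$ is at least $s$.

The comparators give $\gamma_{t-2}$ clipped to $[-3,3]$. Together with $\omega_{t-1}$ and $\omega_t$, this determines which entries of $\gamma_t$ vanish. So the control and comparators determine acceptance, and together with the next symbol they determine the next control.

We store the control using a start bit and one bit for each triple of previous control, previous comparators and symbol, as in the finite-state construction of Merrill (2019). Exactly one of these bits is on. The indicator of a control value is a sum of them, so each update is a conjunction of affine indicators, and hence a threshold function.

The control determines the operations on $A$ and $B$. Gate pre-activation $1$ keeps a unit. Gate pre-activation $0$ with candidate $1$ increments its exponent. Gate pre-activation $-1$ with candidate $0$ resets it. Finally, $i-j\ge s$ exactly when $1-B>\frac34\,2^s(1-A)$, and this threshold never ties. This updates the comparators.

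The inclusion is strict by Theorem 3.1, since counter machines have polynomially many configurations. ∎

## B Recall Lemmas

Let $\eta(c)\in\mathbb R^d$, where $d=k+2^k$, list the coordinates of $c$ and the exponentials in Definition 2.2. One of its entries is the constant $1$. Each test is $\tau=\langle\theta_\tau,\eta\rangle$ for some vector $\theta_\tau$. Moreover,
$$\eta(c+p)=A(c)\eta(p),$$
where each entry of the matrix $A(c)$ is zero or an entry of $\eta(c)$.

We need one published fact. The real exponential field is o-minimal (Wilkie, 1996), so each definable family of sets in it has finite VC dimension (Laskowski, 1992). With the Sauer–Shelah lemma, this gives the following.

**Lemma B.1** (Sign patterns). *Any $M$ functions $c\mapsto\langle\theta,\eta(Dc)\rangle$, with $\theta\in\mathbb R^d$ and $D$ real and diagonal, have at most $(M+1)^{C}$ joint sign patterns on $\mathbb R^k$, where $C$ depends only on $k$.*

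A *$T$-shape* is a triple $\kappa=(\tau,D,z)$, where $\tau$ is one of the fixed tests, $D$ is diagonal with entries in $\{0,1,2^{-1},\dots,2^{-T}\}$, and $z\in\{-T,\dots,T\}^k$. There are polynomially many $T$-shapes. Let $P_T=2^{-T}\mathbb Z^k\cap[0,1)^k$.

A *$T$-probe* is a pair $(\kappa,p)$ with $p\in P_T$. It *cuts* a set $X\subseteq\mathbb R^k$ if $\operatorname{sgn}\tau(Dc+z+p)$ is not constant on $X$. Every test made within $T$ moves is a $T$-probe of the starting point.

**Definition B.1** (Rank). For $0\le j\le d$, a set $X$ has *$T$-rank at most $j$* if, for each $T$-shape $\kappa$, the set $\{\eta(p):(\kappa,p)\text{ cuts }X\}$ is covered by $2^{k(d-j)}$ linear subspaces of dimension at most $j$.

Let $N_j(T)$ be the largest number of length-$T$ transcripts that a strategy has from a set of $T$-rank at most $j$.

**Lemma B.2** (Rank reduction). *For $j\ge1$ and every $T'\ge1$, there is a constant $C$ such that, for all $T\ge1$,*
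$$N_j(T)\le C\,T^{C}\,N_{j-1}(T')^{\lfloor T/T'\rfloor}.$$

*Proof.* Let $X$ have $T$-rank at most $j$. Let $\delta>0$ be a small number, to be chosen independently of $T$.

*Splitting $X$.* For a shape $\kappa$, put $a_\kappa(c)=A(Dc+z)^\top\theta_\tau$, so that
$$\tau(Dc+z+p)=\langle a_\kappa(c),\eta(p)\rangle .$$
For each subspace $U$ in the cover for $\kappa$, let $a_1,a_2,\dots$ be the coordinates of the orthogonal projection of $a_\kappa(c)$ in an orthonormal basis of $U$. Record the signs of all $a_i-(u/M)a_{i'}$, for integers $|u|\le M$. These signs determine whether the projection is zero. If it is not, they determine a largest coordinate, its sign, and the ratios of the other coordinates to it within $1/M$. For $M=M(\delta)$ large enough, they therefore determine the unit vector along the projection to within $\delta$.

Each recorded function has the form in Lemma B.1. So the signs, taken over all $\kappa$ and $U$, split $X$ into polynomially many parts.

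Fix a part $X'$, and suppose that $(\kappa,p)$ cuts it. Then $\eta(p)$ lies in some $U$ from the cover, and the projection of $a_\kappa$ to $U$ is nonzero on $X'$. Let $v$ be its unit direction at a fixed point of $X'$. Since the sign of the probe varies, $|\langle v,\eta(p)\rangle|\le\delta\|\eta(p)\|$. The subspace $U\cap v^\perp$ has dimension less than $j$, and $\eta$ is bounded on $[0,1]^k$. We have shown:

$(*)$ For each $\kappa$, the vectors $\eta(p)$ of the probes that cut $X'$ lie within $O_k(\delta)$ of a union of $2^{k(d-j)}$ subspaces of dimension less than $j$.

*Passing to a short window.* Let $c\mapsto Dc+b$ be a composition of $t\le T-T'$ moves, and let $Y$ be the image of $X'$. We claim that $Y$ has $T'$-rank at most $j-1$.

Fix a $T'$-shape $(\tau,D',z')$. For $p'\in P_{T'}$, write
$$D'b+z'+p'=z+p,\qquad z\in\mathbb Z^k,\quad p\in[0,1)^k .$$
The entries on the left are multiples of $2^{-T}$ in $[-T,T+1)$. Hence $((\tau,D'D,z),p)$ is a $T$-probe, and it cuts $X'$ whenever $((\tau,D',z'),p')$ cuts $Y$.

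As $p'$ varies, $z$ takes at most $2^k$ values. For each of them, $o=p'-p$ is a fixed vector in $(-1,1)^k$, and $\eta(p')=A(o)\eta(p)$ with $\|A(o)\|=O_k(1)$. By $(*)$, the vectors $\eta(p')$ of the probes that cut $Y$ fall into $2^{k(d-j+1)}$ groups, each within $O_k(\delta)$ of a subspace of dimension less than $j$.

Linear independence is an open condition, and the set $\eta(P_{T'})$ is finite. We can therefore choose $\delta$, depending only on $k$ and $T'$, so that no $j$ independent vectors of this set are that close to such a subspace. Each group then spans fewer than $j$ dimensions, which proves the claim.

*Counting.* The first $t$ readings determine the first $t$ moves. By the claim, each length-$t$ transcript from $X'$ has at most $N_{j-1}(T')$ extensions by $T'$ further readings. Apply this at $t=0,T',2T',\dots$. The remaining readings, fewer than $T'$, contribute a constant factor. Summing over the parts gives the lemma. ∎

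*Proof of Theorem 4.1.* Since $\eta$ never vanishes, no probe cuts a set of rank $0$. Thus $N_0(T)=1$. By Lemma B.2, for every $T'$,
$$\limsup_{T\to\infty}\frac{\log N_j(T)}{T}\le\frac{\log N_{j-1}(T')}{T'} .$$
Induction on $j$ gives $\log N_d(T)=o(T)$. The whole space $\mathbb R^k$ has $T$-rank at most $d$. ∎

## C Reversal Lemmas

### C.1 Sign Stability

We first show that a sum of many sets cannot lie entirely near the boundary of a test. The statement is in the spirit of the Littlewood–Offord theorems for definable sets of Fox et al. (2023), although we do not use their results.

**Lemma C.1** (Sign stability). *Let $r=2^k$. There is $\varepsilon_0>0$, depending only on $k$, with the following property. Let $P_1,\dots,P_r\subset\mathbb R^k$ be finite and nonempty, and put $K_i=\operatorname{conv}(P_i-P_i)$. Suppose that each $K_i$ lies in the unit ball and that $K_{i+1}\subseteq4K_i$. If $\tau$ is a test and $c^*$ maximizes $|\tau|$ on $P_1+\dots+P_r$, then $\operatorname{sgn}\tau$ is constant on $c^*+\varepsilon_0K_r$.*

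*Proof.* It suffices to show that $|\partial_v\tau|\le O_k(1)\,|\tau(c^*)|$ on $c^*+K_r$ for every $v\in K_r$. For affine $\tau$, this holds with constant $2$.

For exponential sums we use an inequality in one variable. If $\varphi(s)=\sum_{i=1}^j\alpha_i\exp(\mu_is)$ with real $|\mu_i|\le\rho$, then
$$|\varphi'(0)|\le O_{j,\rho}(1)\max_{0\le s\le1}|\varphi(s+1)-\varphi(s)|.\tag{1}$$
To prove it, note that $\psi=\varphi'$ solves $\prod_i(\partial-\mu_i)\psi=0$. The quantity $\max_{0\le s\le1}|\int_s^{s+1}\psi|$ is continuous in the $\mu_i$ and the initial data of $\psi$. If it vanishes, analyticity gives $\psi$ a zero in every unit interval. A nonzero solution with real $\mu_i$ has only finitely many zeros. So the quantity has a positive minimum over $|\mu_i|\le\rho$ and initial data of norm one, which gives (1).

Translate the sets so that $0\in P_i$. This changes only the coefficients of $\tau$. Write $\Pi_j=P_1+\dots+P_j$. We prove the following by induction on $j$, for all $\rho\ge1$.

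*Claim.* Let $F=\sum_{i=1}^j\alpha_i\exp\lambda_i$, where the $\lambda_i$ are linear forms of norm at most $\rho$. If $|F|\le1$ on $\Pi_j$, then $|F|$ and $|\partial_vF|$ are $O_{j,\rho}(1)$ on $\Pi_j+\rho K_j$ for all $v\in K_j$.

The whole region lies in a ball of radius $j+\rho$, so the case $j=1$ is immediate. For $j>1$, multiply by $\exp(-\lambda_j)$. At the cost of bounded factors, we may thus assume that $\lambda_j=0$ and that the other forms have norm at most $2\rho$.

Take $p,p'\in P_j$ and put $v=p'-p$. The function $G(c)=F(c+p')-F(c+p)$ has $j-1$ terms and is bounded on $\Pi_{j-1}$. By induction, it is bounded on
$$\Pi_{j-1}+(4\rho+8)K_{j-1}\ \supseteq\ \Pi_{j-1}+(\rho+2)K_j .$$
For $c\in\Pi_j+\rho K_j$, let $\varphi(s)=F(c+sv)$. Then $\varphi(s+1)-\varphi(s)=G(c-p+sv)$, which is bounded for $0\le s\le1$. By (1), $\partial_vF(c)$ is bounded. Linearity extends the bound to all $v\in K_j$, and integrating from $\Pi_j$ bounds $F$.

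The lemma follows by homogeneity from the claim with $j=r$ and $\rho=2\sqrt k$. ∎

### C.2 Freezing the Runs

Fix a halving machine. We measure time in moves. Let $n=m^2$, and cut each $w\in\{\mathtt a,\mathtt b\}^n$ into $m$ *chunks* of length $m$. The input $w\#w^{\mathrm R}$ then has $2m+1$ *segments*: the chunks, the marker and the mirrored chunks.

A *large family* $S$ assigns to each of infinitely many $m$ a set of $2^{n-o(n)}$ words of length $n$. A subfamily may discard both words and values of $m$. Any statistic with $2^{o(n)}$ possible values is constant on some large subfamily. We call passing to that subfamily *fixing* the statistic.

The *trace* of a segment is the sequence of control states and readings during it, including both endpoints. By Theorem 4.1, each segment text has $2^{o(m)}$ possible traces over all starting configurations. Number these traces separately for each text. For every segment of the run on $w\#w^{\mathrm R}$, fix:

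- the number of its trace, and its starting control state;
- for each register, how often it is halved and whether it is reset.

There are $(2^{o(m)})^{2m+1}=2^{o(n)}$ possibilities, so we obtain a large family $S_0$. On $S_0$, the trace and offset of a given segment depend only on its text, and its linear part is constant. All families below are subfamilies of $S_0$.

An *interval* is a set $J=(s,s']\subseteq(0,1]$ of positive length, independent of $m$. It contains chunk $i$ if $i/m\in J$. We write $w_J$ for the text of its chunks.

### C.3 Boxes and Scales

In this subsection, choose one half of the input, an interval $I$, and a *reference time* by which the chunks of $I$ in that half have been read. Assume that the linear part of the moves from the end of each of these chunks to the reference time is constant on the family considered.

For $J\subseteq I$, the *contribution* $x_J$ is the offset of the moves on the chunks of $J$, multiplied by the linear part from their end to the reference time. It is a function of $w_J$, and it is additive over chunks.

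**Definition C.1** (Minimal pair). The pair $(I,S)$ is *minimal with space $V$* if two conditions hold.

1. The differences of values of $x_I$ on $S$ lie in a subspace $V=V_m$ whose dimension $d$ is independent of $m$.
2. There is no subinterval $J$ and large subfamily of $S$ on which the values of $x_J$ lie, for each $m$, in an affine subspace of dimension less than $d$.

We can always reach a minimal pair by passing to a subinterval and a large subfamily with the least possible $d$. Minimality passes to large subfamilies.

Given disjoint intervals $J_1,\dots,J_q$, form a random *box* as follows. Draw the letters outside these intervals once, and draw $k+1$ values for each $w_{J_i}$, all uniformly and independently. The box consists of all $(k+1)^q$ combinations. If it lies in $S$, let $X_i$ be the set of differences of values of $x_{J_i}$ on it.

**Lemma C.2** (Spanning boxes). *Let $(I,S)$ be minimal with space $V$, and let $J_1,\dots,J_q\subseteq I$. The box lies in $S$ with probability $2^{-o(n)}$. The probability that it lies in $S$ and some $X_i$ does not span $V$ is at most $2^{-\Omega(n)}$.*

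*Proof.* Applying Jensen's inequality once for each interval, as in Erdős (1964), bounds the first probability below by $(|S|/2^n)^{(k+1)^q}$.

If the box lies in $S$, additivity gives $X_i\subseteq V$. Suppose that, for some $i$ and infinitely many $m$, the box lies in $S$ and $X_i$ fails to span with probability $2^{-o(n)}$. In that event, the $k+1$ values of $x_{J_i}$ have an affine hull of dimension less than $d\le k$. So one of them lies in the hull of the others. By symmetry we may take it to be the first, at the cost of a factor $k+1$.

Fix the other $k$ draws for $J_i$ by averaging. The word formed from the first draws is still uniform. With probability $2^{-o(n)}$, it lies in $S$ and has $x_{J_i}$ in a fixed affine subspace of dimension less than $d$. This contradicts minimality. ∎

**Lemma C.3** (Separated scales). *Let $(I,S)$ be minimal with space $V$, and let $G\subseteq I$ be an interval. There are $\kappa,\varepsilon>0$ such that the following holds for large $m$. Let $J\subseteq I$ be read before $G$, and let $v\in V$ be a difference of two values of $x_J$. Then $\|v\|\le2^{-\kappa n}$. If, moreover, $J'\subseteq I$ is read after $G$ and has length at most $\varepsilon$, and $X'$ is a symmetric set of differences of values of $x_{J'}$ that spans $V$, then*
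$$v\in2^{-\kappa n}\operatorname{conv}X'.$$

*Proof.* Call a register *active* if its coordinate is not identically zero on $V$. We first show that, for some $\kappa>0$ and all large $m$, every active register is halved at least $2\kappa n$ times on $G$.

Otherwise, along a subsequence, some active register is halved $o(n)$ times. Its coordinate in $x_G$ then takes $2^{o(n)}$ values, and we can fix it. No box over $G$ in the resulting family spans $V$, contrary to Lemma C.2.

Discard the inactive coordinates, on which $v$ and $X'$ vanish. The entries of $v$ have absolute value at most $2\ell n\,2^{-2\kappa n}$, which gives the first claim.

For the second, let $D$ be the linear part from the end of $J'$ to the reference time. It is invertible on the active coordinates, because $X'$ spans $V$. The same bound $2\ell n\,2^{-2\kappa n}$ holds for the entries of $D^{-1}v$. The vectors in $D^{-1}X'$ are differences of offsets of $T\le2\ell\varepsilon n$ moves. Their entries are therefore multiples of $2^{-T}$ of absolute value at most $2T$.

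Choose a basis from $D^{-1}X'$ and a nonzero $d\times d$ minor of it. This minor has absolute value at least $2^{-kT}$. By Cramer's rule, the coefficients of $D^{-1}v$ in the basis have absolute value at most $n^{O(1)}2^{kT-2\kappa n}$. For $\varepsilon=\kappa/(4k\ell)$, their absolute values sum to less than $2^{-\kappa n}$. ∎

The proof uses only the halving counts, which are constant on $S_0$. So $v$ may come from words discarded in passing to $S$.

### C.4 Proof of Theorem 4.2

Suppose that the machine has the property in the theorem. Let $c_t(w)$ denote its registers at time $t$ on input $w\#w^{\mathrm R}$, and let $t_0=\ell n$.

**A test that detects an early error.** Use the first half and reference time $t_0$ to choose a minimal pair $(I,S)$ with space $V$. Denote these contributions by $x_J$. Let $J_0$ and $I_1$ be the first and last thirds of $I$.

There are $2^{n-\Omega(n)}$ ways to choose the letters outside $J_0$. So all but that many $w\in S$ have a partner $w'\ne w$ in $S$ that differs from $w$ only on $J_0$. For each such $w$, choose a partner and put
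$$\Delta(w)=c_{t_0}(w')-c_{t_0}(w)=x_{J_0}(w')-x_{J_0}(w)\in V.$$

The runs on $w\#w^{\mathrm R}$ and $w'\#w^{\mathrm R}$ have the same control state at time $t_0$, but different outcomes. Let $t\ge t_0$ be the first time at which their readings differ. Between $t_0$ and $t$ they make the same moves, with linear part $\Lambda$, say. Hence some test $\tau$ satisfies
$$\operatorname{sgn}\tau\big(c_t(w)+\Lambda\Delta(w)\big)\ne\operatorname{sgn}\tau\big(c_t(w)\big).\tag{2}$$

Until the mirror image of $J_0$ begins, the run on $w'\#w^{\mathrm R}$ is the run on $w'\#w'^{\mathrm R}$. The segments between $t_0$ and that point have the same texts for $w$ and $w'$, and therefore the same traces. So $t$ comes after the start of the mirror image of $J_0$. In particular, it comes after the whole mirror image of $I_1$.

Keep only the words with partners. Fix $t$, $\tau$, and the linear part from the last segment boundary to $t$. These have polynomially many values, and fixing them also fixes $\Lambda$. Each remaining word retains its vector $\Delta(w)$ and satisfies (2).

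**A box of palindromes.** Now use the second half and reference time $t$. Pass to a minimal pair $(I',S')$ with $I'\subseteq I_1$ and space $W$. Denote these contributions by $y_J$.

Let $r=2^k$, and divide $I'$ into $4r+1$ consecutive intervals. Apply Lemma C.3 to each odd-numbered interval, for both $x$ and $y$. Let $\kappa$ and $\varepsilon$ be the least constants obtained. In the even-numbered intervals, choose subintervals $J_1<\dots<J_{2r}$ of length at most $\varepsilon$.

Both $(I,S')$ and $(I',S')$ are minimal, for $x$ and $y$ respectively. By Lemma C.2, for large $m$ there is a box in $S'$ over $J_1,\dots,J_{2r}$ such that every difference set $X_i$ of $x_{J_i}$ spans $V$, and every difference set $Y_i$ of $y_{J_i}$ spans $W$. On this box,
$$c_t(w)=c^\circ+\sum_{i=1}^{2r}e_i(w_{J_i}),\qquad e_i=\Lambda x_{J_i}+y_{J_i},$$
with $c^\circ$ constant. Let $E_i$ be the set of values of $e_i$ on the box.

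**The two halves cannot cancel.** Let $\lambda$ be any linear form on $\mathbb R^k$. Let $\alpha_i$, $\beta_i$ and $\mu_i$ be its maxima on the symmetric sets $\Lambda X_i$, $Y_i$ and $E_i-E_i$. Then
$$|\alpha_i-\beta_i|\le\mu_i\le\alpha_i+\beta_i .$$
Take $i<j$. The first half reads $J_i$ before $J_j$, and the second half reads them in the opposite order. Lemma C.3 therefore gives
$$\alpha_i\le\alpha_j/2,\qquad\beta_j\le\beta_i/2 .$$
It follows that $\alpha_j\le\mu_j+\beta_i/2$ and $\beta_i\le\mu_i+\alpha_j/2$. Adding these inequalities yields
$$\alpha_j+\beta_i\le2(\mu_i+\mu_j).\tag{3}$$
For $i\le h\le j$, we get
$$\mu_h\le\alpha_h+\beta_h\le\alpha_j+\beta_i\le2(\mu_i+\mu_j).\tag{4}$$

For $1\le i\le r$, put $P_i=E_i+E_{2r+1-i}$ and $K_i=\operatorname{conv}(P_i-P_i)$. The maximum of $\lambda$ on $K_i$ is $\mu_i+\mu_{2r+1-i}$. Since $\lambda$ is arbitrary, (4) gives $K_{i+1}\subseteq4K_i$. By the first claim of Lemma C.3, all the $K_i$ lie in the unit ball.

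For every $w$ in the box, Lemma C.3 with $J=J_0$ and $J'=J_{r+1}$, followed by (3), gives
$$\lambda(\Lambda\Delta(w))\le2^{-\kappa n}\alpha_{r+1}\le2^{1-\kappa n}(\mu_r+\mu_{r+1}).$$
Hence $\Lambda\Delta(w)\in\varepsilon_0K_r$ once $m$ is large.

Translate $P_1$ by $c^\circ$, so that $P_1+\dots+P_r$ is exactly the set of values of $c_t$ on the box. Choose $w$ in the box to maximize $|\tau(c_t(w))|$. By Lemma C.1, adding $\Lambda\Delta(w)$ to $c_t(w)$ does not change the sign of $\tau$. This contradicts (2). ∎

## D Separation Lemmas

Let $M=2^r$. We use the grid of Elekes (2002). Its points are the integer pairs $(x,y)$ with $0\le x<M$ and $0\le y<2M^2$. Its lines are $y=\mu x+\nu$, for integers $M/2\le\mu<M$ and $0\le\nu<M^2$. It has $O(M^3)$ points and lines, and $M^4/2$ incidences.

A language *encodes incidence* if, for all large $r$, there are strings $u_P$ and $v_\Gamma$ of length $O(r)$, indexed by the points and lines, such that $u_Pv_\Gamma$ is in the language exactly when $P\in\Gamma$. Theorem 5.1 follows from Theorem 2.1 and the next two lemmas.

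**Lemma D.1** (LSTM incidence). *Some five-cell LSTM with $\phi=\tanh$ accepts a language that encodes incidence.*

*Proof.* For $1\le i\le5$ and $s\in\{0,1\}$, let the symbol $(i,s)$ send $c_i$ to $(c_i+s)/2$ by tying its forget and input gates, and let it keep the other cells. Open all output gates, and accept if
$$|\tanh c_1-\tanh c_2+\tanh c_3-\tanh c_4|<\tanh c_5 .$$
Pushing the $j$ binary digits of a number $\alpha\in[0,1)$ onto a cell, least significant first, changes its value from $\xi$ to $\alpha+2^{-j}\xi$.

Let $\varepsilon=M^{-3}$. The prefix for $(x,y)$ writes $c_1=x/M$ and $c_4=\varepsilon y/M^2$. Since $\tanh'0=1$ and $\tanh'1<\frac12$, each slope $\mu$ has a multiple $\alpha\in[0,1)$ of $\varepsilon$ with $\tanh'\alpha=\mu/M+O(\varepsilon)$. The suffix for $(\mu,\nu)$ pushes the $3r$ digits of $\alpha$ onto both $c_1$ and $c_2$. It also writes $c_3=\varepsilon\nu/M^2$ and $c_5=\varepsilon/(2M^2)$.

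Now $c_1=\alpha+\varepsilon x/M$ and $c_2=\alpha$. After a Taylor expansion and division by $\varepsilon/M^2$, the acceptance condition reads
$$|\mu x+\nu-y+O(1/M)|<\tfrac12+O(1/M).$$
For large $M$, this holds exactly when $y=\mu x+\nu$. ∎

The second lemma combines Theorem 4.1 with the dyadic decomposition behind incidence bounds for boxes (Basit et al., 2021; Chan and Har-Peled, 2023).

**Lemma D.2** (No affine incidence). *No halving machine with affine tests accepts a language that encodes incidence.*

*Proof.* Suppose one does. Identify each point $P$ with the configuration reached on $u_P$. Fix a line $\Gamma$ and a control state. By Theorem 4.1, the register vectors from which $v_\Gamma$ is accepted form a union of $2^{o(r)}$ polyhedra, one per accepting transcript. Each is defined by $O(r)$ strict or weak inequalities. Their normals have the form $\pm Da$, where $a$ is the gradient of a test and $D$ is a linear part. They therefore belong to a set of size $r^{O(1)}$ that does not depend on $\Gamma$.

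Split each polyhedron according to which upper bound and which lower bound on the last coordinate are tightest. Among equal bounds, prefer strict ones, and then use a fixed order. Each piece is defined by these two bounds and by inequalities in the other coordinates. Any new normal is a difference of two rescaled old ones. Repeating this for every coordinate gives $r^{O(1)}$ pieces with at most $2k$ inequalities each. All normals still belong to one set of size $r^{O(1)}$.

For each of these normals, sort the points by their inner product with it. A half-space selects an initial or final segment of this order, which is a union of $O(r)$ dyadic intervals of positions. Call a set *canonical* if it consists of the points with a given control state that lie in an intersection of at most $2k$ such dyadic intervals. Each point lies in $r^{O(1)}$ canonical sets. The points on each line form a union of $2^{o(r)}$ canonical sets.

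The singletons in these unions account for at most $2^{o(r)}$ incidences per line. A canonical set with two or more points lies on at most one line, so such sets account for at most $r^{O(1)}$ incidences per point. The total is at most $M^{3+o(1)}$, whereas the grid has $M^4/2$ incidences. ∎
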